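# The Precision–Dimension Tradeoff for Hyperbolic Embeddings of Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard test of a hyperbolic embedding is to reconstruct the transitive closure of a hierarchy. We determine, for every rooted tree and up to logarithmic factors, which combinations of dimension and precision allow perfect reconstruction of its closure graph. The answer is given by two simple statistics of the tree. The complete binary tree on $n$ nodes needs $\Theta(n)$ bits per coordinate in every fixed dimension, and still needs $n^{1-o(1)}$ bits in dimension $o(\log^3 n/\log\log n)$. In dimension $O(\log^3 n)$, Euclidean space already succeeds with $O(\log n)$ bits. This tree is nearly extremal: every graph that can be perfectly reconstructed in hyperbolic space of fixed dimension can also be reconstructed in $O(\log^3 n)$ Euclidean dimensions. Finally, the comparison reverses if nodes need only retrieve their ancestors. The hyperbolic plane then suffices with an optimal $O(\text{depth}+\log n)$ bits, while Euclidean space can require $\Omega(n^{1/4})$ dimensions.

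## 1 Introduction

Interest in hyperbolic embeddings grew out of an experiment: join each node of a taxonomy to all of its ancestors, embed the resulting graph, and recover its edges from distances [14, 15]. A few hyperbolic dimensions did better than hundreds of Euclidean ones. De Sa, Gu, Ré and Sala [5] observed that dimension is only part of the cost, because a hyperbolic distance $d$ takes about $d$ bits to store. They analyzed this cost for the metric of a tree and found it to be small for short, bushy trees.

That analysis does not cover the closure, which is the graph the experiment embeds. An appendix of [5] places each node's ancestors nearest to it by making edge lengths exponential in the depth, but does not ask whether the resulting precision is necessary. We would like to know what the closure really costs, how much extra dimensions help, and when curvature is worth its price.

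We begin with the closure as a graph, in which a node's neighbors are its ancestors and descendants. We identify a statistic $\kappa$ that gives, up to a factor $\log\kappa$, the Euclidean dimension needed for perfect reconstruction. In hyperbolic space of dimension $r$, subtrees with $\kappa$ below about $r$ are cheap. Every harder subtree forces a constant amount of diameter, and these amounts *add* whenever two branches meet. A combinatorial construction matches this lower bound for every tree.

For balanced hierarchies the consequence is a sharp transition. The precision is exponential in the depth, and remains so until the dimension is nearly large enough for Euclidean space to solve the problem.

Next, we ask whether other graphs gain more from curvature. In fixed dimension they do not, apart from a factor $\log\log n$. Finally, we return to the one-sided task in the appendix of [5], where we reduce the precision from exponential to linear in the depth and prove this optimal.

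Our lower bounds concern exact reconstruction. Approximate reconstruction can be much cheaper, as we note in Section 4.2. Earlier work is discussed in Appendix B, and the remaining appendices contain the proofs.

## 2 Background

We write $\log$ for $\log_2$. Constants are absolute unless a dimension is said to be fixed.

**Hyperbolic spaces.** In the Poincaré ball $\mathbb H_r$,
$$\sinh^2\frac{d_H(x,y)}2=\frac{\|x-y\|^2}{(1-\|x\|^2)(1-\|y\|^2)}.\tag{1}$$
In the isometric half-space model, points $(x,h)$ and $(x',h')$ with $h,h'>0$ satisfy
$$\cosh d_H=1+\frac{\|x-x'\|^2+(h-h')^2}{2hh'}.\tag{2}$$
We also use the Minkowski form $\langle(s,y),(s',y')\rangle=ss'-y\cdot y'$. On the hyperboloid $\{z=(s,y):\langle z,z\rangle=1,\ s>0\}$ we have $\cosh d_H(z,z')=\langle z,z'\rangle$.

**Embeddings and fidelity measures.** An embedding of a graph is *perfect* if every vertex is strictly closer to each neighbor than to any non-neighbor. This is the condition that the mean average precision (MAP) equal 1, however ties are broken. Equivalently, each vertex $v$ has a *threshold* $t_v>0$ such that, for $u\ne v$,
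$$d(u,v)<\min(t_u,t_v)\ \text{ on edges},\qquad d(u,v)>\max(t_u,t_v)\ \text{ on non-edges}.\tag{3}$$
Two nodes of a rooted tree are *comparable* if one is an ancestor of the other. The *closure* of the tree joins all comparable pairs.

**Precision.** An embedding uses $p$ *bits* if its Poincaré coordinates are multiples of $2^{-p}$. By (1), its diameter is then $O(p)$. Conversely, an embedding of diameter $R$ can be centered and rounded to $O(R+\log(r/\mu))$ bits while moving each point by at most $\mu$. Our main lower bound is on the diameter, so it does not depend on the model.

**Two statistics of a tree.** Let $T_v$ be the subtree rooted at $v$, and let $L(v)$ be its number of leaves. A *pattern with $k$ levels* is a set of $2^k-1$ nodes whose ancestor relation is that of a complete binary tree. The largest such $k$ is the *Strahler number* of the tree.

Let $\sigma_N(T)$ be the Strahler number of $\{v:L(v)\ge N\}$, taken to be 0 if this set is empty. Define
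$$\kappa(T)=\max_{N\ge1}\ \sigma_N(T)^2\log(2N).$$

The *width* $w$ of a rooted tree is 0 if the tree is empty and 1 if it is a single node. Otherwise it is the sum of the two largest widths among the root's subtrees, or the width of the only subtree if there is just one. The set $\{v:\kappa(T_v)>r\}$ is closed under taking ancestors. Define
$$W_r(T)=w\big(\{v:\kappa(T_v)>r\}\big).$$

## 3 The Tradeoff for Hierarchies

We first state the tradeoff and evaluate it on balanced trees. We then give the construction, followed by the lower bound.

**Theorem 3.1.** *There is a constant $C$ such that the following holds for every rooted tree $T$ with $n\ge2$ nodes and every integer $r\ge2$.*

*(a) The closure of $T$ has a perfect hyperbolic embedding in dimension at most $Cr$ that uses $O((W_r(T)+1)\log n)$ bits.*

*(b) Every perfect embedding of the closure in $\mathbb H_r$ has diameter at least $W_{Cr\log r}(T)$, and so uses $\Omega(W_{Cr\log r}(T))$ bits.*

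*(c) The least dimension of a perfect Euclidean embedding of the closure lies between $\kappa(T)/(C\log 2\kappa(T))$ and $C\kappa(T)$.*

A complete $b$-ary tree of depth $\ell\ge1$ has
$$\kappa=\max_{0\le j\le\ell}(\ell-j+1)^2(1+j\log b)=\Theta(\ell^3\log b).$$
Hence $W_r=2^{\ell-\Theta(\lceil(r/\log b)^{1/3}\rceil)}$ as long as $r<\kappa$, and $W_r=0$ afterwards.

**Corollary 3.2.** *For the closure of the complete binary tree on $n$ nodes, the least number of bits in a perfect embedding in $\mathbb H_r$ lies between*
$$n\,2^{-O((r\log r)^{1/3})}\qquad\text{and}\qquad O\big((1+n\,2^{-\Omega(r^{1/3})})\log n\big).$$
*For every fixed $r\ge2$ it is $\Theta(n)$.*

The $O(n)$ upper bound is checked in Appendix C. The other assertions follow directly from the theorem.

### 3.1 The Construction

A *layout* of a graph with *range* $A$ and *margin* $\mu\in(0,1)$ assigns to each vertex a point $x_u\in\mathbb R^d$ with $\|x_u\|^2\le A$ and a weight $\omega_u\in[1,A]$. We require the ratio
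$$\frac{\|x_u-x_v\|^2}{\omega_u\omega_v}$$
to be at most $1-\mu$ on edges and at least $1+\mu$ on non-edges. In particular, a layout of range 1 is a perfect Euclidean embedding.

The construction has three steps. We lay out the cheap subtrees with equal weights, assemble them using unequal weights, and read the weights as heights in the half-space.

**Lemma 3.3.** *The closure of $T$ has a layout of range 1 and margin $\Omega(n^{-2})$ in dimension $O(\kappa(T))$.*

**Lemma 3.4.** *Let $U\subseteq T$ be closed under taking ancestors, and let $\mu\le1/(3n)$. Suppose that for every $v\notin U$ the closure of $T_v$ has a layout in $\mathbb R^d$ of range 1 and margin $\mu$. Then the closure of $T$ has a layout in $\mathbb R^d$ of range $(10n)^{4w(U)}$ and margin $\mu$.*

**Lemma 3.5.** *A layout in $\mathbb R^d$ of range $A$ and margin $\mu$ gives a perfect embedding in $\mathbb H_{d+1}$ that uses $O(\log(2Ad/\mu))$ bits.*

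Taking $U=\{v:\kappa(T_v)>r\}$ proves Theorem 3.1(a). Here $d=O(\min(r,\kappa(T)))$ and $\kappa(T)\le\log^3(2n)$, so the term $\log d$ is harmless. Lemma 3.3 also gives the upper bound in (c), with $O(\log n)$ bits per Euclidean coordinate.

### 3.2 Analyzing Arbitrary Embeddings

Fix a perfect embedding $v\mapsto x_v\in\mathbb H_r$ with thresholds $t_v$. We absorb the thresholds into null vectors of Minkowski space:
$$X_v=\frac{(1+\|x_v\|^2,\ 1-\|x_v\|^2,\ 2x_v)}{\sqrt2\,(1-\|x_v\|^2)\sinh(t_v/2)}\in\mathbb R^{r+2}.$$
By (1),
$$\langle X_u,X_v\rangle=\frac{\sinh^2(d_H(u,v)/2)}{\sinh(t_u/2)\sinh(t_v/2)}.\tag{4}$$
By (3), this product is below 1 for comparable nodes and above 1 for incomparable nodes.

For a set $S$ of at least two leaves, define the *potential*
$$\alpha(S)=\tfrac12\ln\max\big\{\langle M,M\rangle: M\in\operatorname{conv}\{X_x:x\in S\}\big\}.$$
Write $\alpha(v)$ when $S$ is the set of all leaves of $T_v$.

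The potential grows in three stages as we climb the tree. Packing $N$ leaves into $r$ dimensions makes it at least about $\sqrt{\log N/r}$. While it is small, each level of a pattern raises it by about $\alpha^2$, so it reaches a constant after $O(1/\alpha)$ levels. This explains the expression $\sigma_N^2\log N$. After that, potentials add.

**Lemma 3.6.** *If $\kappa(T_v)>Cr\log r$, then $T_v$ has a set $S$ of leaves, all with thresholds above 1, such that $\alpha(S)\ge6$.*

**Lemma 3.7.** *If $S_1$ and $S_2$ lie below two incomparable nodes, then $\alpha(S_1\cup S_2)\ge\alpha(S_1)+\alpha(S_2)-2$.*

*Proof of Theorem 3.1(b) and the lower bound in (c).* Let $W=W_{Cr\log r}(T)$, and assume $W\ge1$. Induction along the definition of width, using the two lemmas, gives a set $S$ of leaves with thresholds above 1 and $\alpha(S)\ge4W+2$.

Some $x,y\in S$ have $\langle X_x,X_y\rangle\ge e^{2\alpha(S)}$. Since $\sinh(1/2)>1/2$, equation (4) bounds this product by $e^{d_H(x,y)}$. Thus $d_H(x,y)\ge8W$.

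A perfect embedding in $\mathbb R^r$, shrunk towards the origin, becomes a perfect embedding in $\mathbb H_r$ of arbitrarily small diameter. Then $W=0$, which means $\kappa(T)\le Cr\log r$. ∎

The main lessons of this section are these.

- Dimension determines which subtrees are cheap, and these are essentially the ones Euclidean space can already hold.
- The remaining subtrees are paid for in precision, in proportion to the width of the tree they form.
- Branching makes a closure expensive. A long chain alone does not, in contrast to the metric problem of [5].

## 4 Other Graphs and Other Tasks

We now examine how far the comparison between the two geometries extends.

### 4.1 General Graphs

**Theorem 4.1.** *If an $n$-vertex graph has a perfect embedding in $\mathbb H_r$, at any precision, then it has a perfect Euclidean embedding in dimension $2^{O(r)}\log^3 n$, with one threshold shared by all vertices.*

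By Theorem 3.1(c) and Corollary 3.2, the exponent 3 cannot be lowered even for $r=2$. Thus, for fixed $r\ge2$, the Euclidean dimension needed to replace $\mathbb H_r$ on all $n$-vertex graphs lies between $\Omega(\log^3n/\log\log n)$ and $O(\log^3n)$.

The proof, in Appendix E, views the graph as an intersection graph of balls and partitions it into cliques that interact sparsely.

### 4.2 Retrieving Only Ancestors

Call an embedding of a rooted tree *one-sided perfect* if each node is strictly closer to all of its ancestors than to any other node. This is the property obtained in the appendix of [5].

**Theorem 4.2.** *(a) Every tree with $n$ nodes and depth $\ell$ has a one-sided perfect embedding in $\mathbb H_2$ that uses $O(\ell+\log n)$ bits.*

*(b) In any fixed dimension, every such tree requires $\Omega(\ell+\log n)$ bits.*

*(c) Some trees require Euclidean dimension $\Omega(n^{1/4})$, at any precision.*

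In a complete binary tree, almost every node has almost all of its closure neighbors among its ancestors. Part (a) therefore achieves MAP $1-o(1)$ on the closure with $O(\log n)$ bits. The cost in Corollary 3.2 arises from requiring every node, including those near the root, to retrieve its neighbors correctly.

## 5 Conclusion and Future Work

Two statistics describe the dimension and precision needed to reconstruct any tree-shaped hierarchy. They show that low-dimensional hyperbolic embeddings of balanced closures can take exponentially more space than Euclidean ones, although the one-sided task strongly favors hyperbolic space.

The factor $\log r$ in Theorem 3.1(b) enters through the bound on spherical codes in Lemma D.1, and we do not know whether it can be removed. It would also be useful to find the corresponding statistics for directed acyclic graphs, and the full tradeoff for MAP below 1.

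## A Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $T_v$, $L(v)$ | subtree rooted at $v$, and its number of leaves |
| $\sigma_N$ | Strahler number of the nodes with at least $N$ leaves |
| $\kappa$ | $\max_N\sigma_N^2\log 2N$ |
| $W_r$ | width of the set of nodes with $\kappa(T_v)>r$ |
| $t_v$, $X_v$ | threshold and null vector of $v$ |
| $A$, $\mu$ | range and margin of a layout |
| $\alpha(S)$, $z_S$ | potential and center of a set of leaves |

## B Related Work

The closest work is [5]. It bounds the precision of low-distortion embeddings of tree metrics and gives the exponentially weighted construction that Theorem 4.2 improves. Our lower bound concerns a different task and does not contradict those results. The closure benchmark comes from Nickel and Kiela [14, 15]. Bansal and Benton [1] found experimentally that Euclidean embeddings catch up in moderate dimension.

With one shared threshold, the least Euclidean dimension is Maehara's *sphericity* [12]. Frankl and Maehara [6] used nearly orthogonal vectors to prove bounds of $O(\log n)$ for forests and $O(\Delta^2\log n)$ for maximum degree $\Delta$. Both of our Euclidean constructions build on that idea. Bläsius, Großkreutz and von der Heydt [2] show that hyperbolic sphericity never exceeds Euclidean sphericity, and note the logarithmic gap for stars. Theorem 4.1 gives a converse, and closures of binary trees widen the gap to nearly $\log^3n$.

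Gokhale et al. [7] represent reachability in trees in three dimensions, in a retrieval model that is not restricted to distances between single points. McDiarmid and Müller [13] prove very large precision lower bounds for specially constructed disk graphs in the plane. Our bounds apply to every hierarchy in every dimension. When the host space is itself a tree, the analogue of precision is the leaf rank [3].

Several of our tools are borrowed. The product rule in a layout is the familiar weighted form of hyperbolic adjacency [4, 11]. Lemma D.1 is a known form of the spherical code bound [9], which we derive from Welch's inequality [16]. The net hierarchies in Appendix E follow Hytönen and Kairema [8]. Nested intervals are the classical encoding of ancestry [10].

## C Construction Proofs

*Proof of Lemma 3.3.* Write $\kappa=\kappa(T)$. We first split $T$ into vertical paths and then embed it one path at a time.

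**Splitting into paths.** Put $v$ in layer $j\ge0$ if $2^j\le\log 2L(v)<2^{j+1}$. Each component of layer $j$ has Strahler number at most $\sqrt{\kappa/2^j}$.

Within a component, link every node that has children there to a child of largest Strahler number, computed in that component. The links partition $T$ into paths. Stepping to any other child in the component strictly lowers the Strahler number. A downward route therefore meets at most $\sqrt{\kappa/2^j}$ paths in layer $j$.

The *rank* of a path is the number of other paths on the route from the root to it. If a path has rank $i$ and its top node $v$ is in layer $j$, then $i+1\le\sum_{j'\ge j}\sqrt{\kappa/2^{j'}}$. Hence
$$(i+1)^2\log 2L(v)\le24\kappa.\tag{5}$$
Every path ends at a leaf or at a node with several children, so $T_v$ contains at most $2L(v)$ paths.

**Choosing thresholds.** Set $\gamma_0=1/8$ and define $\gamma_{i+1}$ by
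$$\gamma_i=(1-4\gamma_i^2)\gamma_{i+1}+4\gamma_i^2.\tag{6}$$
Then $\gamma_i(1-4\gamma_i)\le\gamma_{i+1}\le\gamma_i$. It follows that $1/\gamma_{i+1}\le1/\gamma_i+8$, so $\gamma_i\ge1/(8(i+1))$. Also $4\gamma_i^2(1-\gamma_{i+1})=\gamma_i-\gamma_{i+1}$. Summing gives $\sum_i4\gamma_i^2\le1/7$, and hence $\prod_i(1-4\gamma_i^2)\ge6/7$.

**Embedding.** Let $d$ be a sufficiently large constant multiple of $\kappa$. For each path of rank $i$ with top node $v$, we map $T_v$ to unit vectors in $\mathbb R^{d-2i}$. Inner products will be above $\gamma_i$ on edges and below $\gamma_i$ on non-edges, and the image of each path will lie on a circle.

Let the path be $u_1,\dots,u_m$, from top to bottom. By induction, the subtrees hanging from it are embedded in $\mathbb R^{d-2i-2}$ with threshold $\gamma_{i+1}$. Rotate them independently at random.

Their vectors lie in at most $2L(v)$ subspaces of dimension at most three, one for each path. A random unit vector in $\mathbb R^D$ has inner product exceeding $t$ in absolute value with a given unit vector with probability at most $2e^{-Dt^2/2}$. Apply this to orthonormal bases of the subspaces, with $t=\gamma_{i+1}/6$. By (5) and a union bound, some choice of rotations makes all inner products between different hanging subtrees at most $\gamma_{i+1}/2$.

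Write $e(\phi)=(\cos\phi,\sin\phi)$. Map a vector $x$ from a subtree attached to $u_j$, and the path node $u_l$, by
$$x\mapsto\Big(\sqrt{1-4\gamma_i^2}\,x,\ 2\gamma_i\,e\big(\tfrac j{2m}\big)\Big),\qquad u_l\mapsto\Big(0,\ e\big(\tfrac\pi3+\tfrac{l-1/2}{2m}\big)\Big).$$
Circles are mapped to circles. There are four kinds of pairs.

- Within a hanging subtree, (6) shows that the difference from the threshold is multiplied by $1-4\gamma_i^2$.
- Between hanging subtrees, the inner product is at most $\gamma_i-(1-4\gamma_i^2)\gamma_{i+1}/2$.
- Between path nodes, it is at least $\cos(1/2)$.
- Between $u_l$ and a subtree attached to $u_j$, it is $2\gamma_i\cos\big(\frac\pi3+\frac{l-j-1/2}{2m}\big)$. This exceeds $\gamma_i$ exactly when $l\le j$, and differs from $\gamma_i$ by at least $\gamma_i/(4m)$.

At the root, every inner product is on the correct side of $\gamma_0$ by $\Omega(n^{-2})$. Dividing all vectors by $\sqrt{2-2\gamma_0}$ gives the layout. ∎

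*Proof of Lemma 3.4.* The case $U=\emptyset$ is immediate. Otherwise we prove the range bound $(100n^2)^{2w(U)-1}$ by induction.

Follow $U$ down from the root along $u_1,\dots,u_m$, stopping at the first node that does not have exactly one child in $U$. List the hanging subtrees $T_1,\dots,T_q$ from the deepest attachment point to the highest. Those attached above $u_m$ lie outside $U$, so they have range 1.

Let $A_1\ge A_2$ be the two largest ranges of the hanging subtrees, using 1 for a missing value. Put $D=10\sqrt{A_1A_2}$. Translate the layout of $T_j$ by $jD$ along the first axis. Place $u_l$ at the origin with weight $(j_l+\frac12)^2D^2$, where $T_1,\dots,T_{j_l}$ are the hanging subtrees below $u_l$.

Each point of $T_j$ is within $D/10$ of its translated origin. Pairs from different hanging subtrees therefore have ratio at least 64, and pairs of path nodes have ratio 0.

Now consider $u_l$ and a point of $T_j$. If $j\le j_l$, their ratio is at most $\big(\frac{j_l+0.1}{j_l+0.5}\big)^2\le1-\mu$. If $j>j_l$, the point has weight 1, so the ratio is at least $\big(\frac{j_l+0.9}{j_l+0.5}\big)^2\ge1+\mu$.

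The new range is at most
$$100(q+1)^2A_1A_2.\tag{7}$$
Since $q+1\le n$, the claimed bound follows from the definition of width. ∎

*Proof of Lemma 3.5.* Send $u$ to $(x_u,h\omega_u)$ in the half-space, where $h^2=\mu/(2A)$. By (2), the quantity $2h^2(\cosh d_H-1)$ equals the layout ratio plus an error in $[0,\mu/2]$. Hence every non-edge is longer than every edge by $\Omega(\mu)$, and the diameter is $O(\log(2A/\mu))$. Round as in Section 2. ∎

**The binary tree in the plane.** For a complete binary tree, let $U$ consist of the internal nodes and take $d=1$. Every step in Lemma 3.4 has $q=2$, so (7) gives range at most $900^n$. Lemma 3.5 then gives $O(n)$ bits in $\mathbb H_2$, which completes Corollary 3.2.

## D Lower Bound Proofs

**Centers.** For a set $S$ of at least two leaves, fix a maximizer $M$ in the definition of $\alpha(S)$. Its *center* $z_S=e^{-\alpha(S)}M$ lies on the hyperboloid. We write $z_v$ when $S$ consists of all leaves of $T_v$.

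First-order optimality of $M$ gives
$$\langle X_x,z_S\rangle\le e^{\alpha(S)}\qquad(x\in S).\tag{8}$$
For $S'\subseteq S$, average (8) with the coefficients of the maximizer for $S'$. This yields
$$\alpha(S)\ge\alpha(S')+\ln\cosh d_H(z_S,z_{S'}).\tag{9}$$
If $u$ is a common ancestor of $S$, then $\langle X_u,M\rangle\le1$, so
$$\langle X_u,z_S\rangle\le e^{-\alpha(S)}.\tag{10}$$

**Frames.** Given a point $z$ of the hyperboloid, choose Minkowski coordinates in which $z=(1,0)$. In this *frame*, $X_u=h_u(1,\xi_u)$, where $h_u=\langle X_u,z\rangle>0$ and $\xi_u\in\mathbb R^{r+1}$ is a unit vector.

A point at distance $\rho$ from $z$ has the form $(\cosh\rho,y)$ with $\|y\|=\sinh\rho$. Its product with $X_u$ is $h_u(\cosh\rho-\xi_u\cdot y)\ge h_ue^{-\rho}$. Thus (10) implies
$$\ln h_u\le d_H(z,z_S)-\alpha(S)\qquad(u\text{ a common ancestor of }S).\tag{11}$$
For incomparable nodes,
$$\xi_u\cdot\xi_{u'}\le1-\frac1{h_uh_{u'}}.\tag{12}$$
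Finally, the mean $\bar X$ of the vectors of $B$ pairwise incomparable nodes satisfies $\langle\bar X,\bar X\rangle\ge1-1/B$. Its first coordinate is the mean of their $h_u$, so among these nodes
$$\max_u h_u\ge\sqrt{1-1/B}.\tag{13}$$

*Proof of Lemma 3.7.* Let $u_1,u_2$ be the incomparable nodes, put $S=S_1\cup S_2$, and use the frame of $z_S$. By (9), $d_H(z_S,z_{S_i})\le\alpha(S)-\alpha(S_i)+\ln2$. By (11),
$$\ln h_{u_i}\le\alpha(S)-2\alpha(S_i)+\ln2.$$
By (12), $h_{u_1}h_{u_2}\ge1/2$. Adding the two bounds gives $\alpha(S)\ge\alpha(S_1)+\alpha(S_2)-\frac32\ln2$. ∎

Lemma 3.6 needs two further ingredients. The first makes the potential positive, and the second makes it grow.

**Lemma D.1.** *If $N$ unit vectors in $\mathbb R^D$ have pairwise inner products at most $s\in(0,1/10]$, then $N\le s^{-(200s^2D+3)}$.*

*Proof.* Let $\tau$ be the inner product of two of the vectors, chosen independently and uniformly. Every moment $\mathbb E\tau^j=\|\mathbb E\,\xi^{\otimes j}\|^2$ is nonnegative.

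Put $k=\lceil100s^2D\rceil\le D$. The second moment matrix of $\xi^{\otimes k}$ has trace 1 and rank at most $\binom{D+k-1}{k}$. This gives Welch's inequality:
$$\mathbb E\tau^{2k}\ge\binom{D+k-1}{k}^{-1}\ge\Big(\frac{k}{2eD}\Big)^k\ge(4s)^{2k}.$$
Since odd powers are increasing,
$$s(4s)^{2k}\le\mathbb E(s+\tau)^{2k+1}\le(2s)^{2k+1}+\frac{2^{2k+1}}N.$$
The term $(2s)^{2k+1}$ is at most half of the left side. Rearranging gives $N\le s^{-(2k+1)}$. ∎

**Lemma D.2.** *There is a constant $C_1\ge1$ with the following property. Let $0<a\le1$. If a pattern has at least $C_1/a$ levels and all its bottom nodes have potential at least $a$, then its top node has potential at least 6.*

*Proof.* Fix a sufficiently small constant $a_0>0$.

**Small potentials.** Suppose $a\le a_0$, and set $s=\lceil a^{-1/4}\rceil$. Consider a pattern with top node $p$ and depths $0,\dots,2s$, whose bottom nodes have potential at least $a$. We claim that
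$$\alpha(p)\ge a+sa^2/900.\tag{14}$$

Let $\rho$ be the largest value of $d_H(z_p,z_v)$ over bottom nodes $v$. By (9), it suffices to show $\sinh^2\rho\ge sa^2/224$. We may therefore assume $\rho\le a\sqrt s$.

Use the frame of $z_p$. By (11), every node of the pattern has $h_u\le e^\rho$. By (12), incomparable pattern nodes have $\xi_u\cdot\xi_{u'}\le2\rho$. The mean of $\xi$ over $2^i$ pairwise incomparable pattern nodes therefore has norm at most $2^{-i/2}+\sqrt{2\rho}$.

Choose a bottom node $v$ uniformly at random, and let $u_j$ be the pattern node at depth $j$ on the route to $v$. Put $Y=\sum_{j=s+1}^{2s}\xi_{u_j}$. Conditioning on $u_j$ gives $\mathbb E\,\xi_{u_j}\cdot\xi_{u_{j+i}}\le2^{-i/2}+\sqrt{2\rho}$. Hence
$$\mathbb E\|Y\|^2\le s\big(6+2s\sqrt{2\rho}\big)\le7s.$$
The last step holds for small $a_0$, because $s\sqrt\rho=O(a^{3/16})$.

Call $u$ *low* if $h_u\le e^{-a/2}$. By (13), each depth has at most $1/(1-e^{-a})\le2/a$ low nodes. The probability that one of $u_{s+1},\dots,u_{2s}$ is low is thus at most $(2/a)2^{-s}\le1/2$.

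Suppose none is low, and write $z_v=(\cosh\rho_v,y)$. For each of these nodes, (10) gives
$$h_{u_j}(\cosh\rho_v-\xi_{u_j}\cdot y)\le e^{-a},$$
so $\xi_{u_j}\cdot y\ge1-e^{-a/2}\ge a/4$. Summing gives $\|Y\|\sinh\rho\ge sa/4$. This holds with probability at least $1/2$, so $7s\sinh^2\rho\ge s^2a^2/32$. This proves (14).

Apply (14) to consecutive blocks of levels, moving upwards. The common lower bound on the potential doubles, or passes $a_0$, within $O(1/a)$ levels. Summing over the doublings shows that it passes $a_0$ within $O(1/a)$ levels.

**Constant potentials.** Now suppose the common lower bound is $a'\ge a_0$. Take a constant number of levels, enough to give $B\ge1/(1-e^{-a_0})$ bottom nodes below a top node $p$. By (13), one of these nodes $v$ has $h_v\ge e^{-a_0/2}$ in the frame of $z_p$.

By (11), $d_H(z_p,z_v)\ge a_0/2$. By (9), $\alpha(p)\ge a'+\ln\cosh(a_0/2)$. A constant number of repetitions reaches 6, and any remaining levels cannot decrease the potential. ∎

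*Proof of Lemma 3.6.* Choose $N$ such that $\sigma=\sigma_N(T_v)$ satisfies $\sigma^2\log2N>Cr\log r$. Let $o$ be the root of $T$. By (8) and (12), every set $S$ of at least two leaves gives $|S|$ unit vectors in $\mathbb R^{r+1}$ with
$$\xi_x\cdot\xi_y\le1-e^{-2\alpha(S)}\le2\alpha(S)\qquad(x\ne y).\tag{15}$$

**Case 1: $\sigma<80C_1$.** Consider two leaves with thresholds at most 1, at distances $b\le b'\le1$ from $o$. By (3), they are more than $b'$ apart, which also forces $b>0$. By the hyperbolic law of cosines, their angle $\theta$ at $o$ satisfies
$$\cos\theta<\frac{\tanh(b/2)}{\tanh b'}\le\frac{\cosh b'}{1+\cosh b'}<\frac23.$$
A volume bound shows that there are at most $2^{O(r)}$ such leaves. By (15), a set with potential below 6 also has at most $2^{O(r)}$ leaves.

But $T_v$ has at least $N$ leaves, and $\log2N>Cr/(80C_1)^2$. For large $C$, its leaves with thresholds above 1 form the required set.

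**Case 2: $\sigma\ge80C_1$.** Put $a=\max(4C_1/\sigma,\ 1/(20r))\le1/20$. Take a pattern with $\sigma$ levels whose nodes each have at least $N$ leaves. A node $u$ on level $\lceil\sigma/2\rceil$ has at least $N2^{\lfloor\sigma/2\rfloor}$ leaves, so
$$\log L(u)>C\frac r{\sigma^2}\log r+\frac\sigma4.$$
If $\alpha(u)<a$, then (15) and Lemma D.1 would give
$$\log L(u)\le C_2\Big(1+\frac r{\sigma^2}\Big)\log r,$$
where $C_2$ depends only on $C_1$. These bounds are incompatible for large $C$. Indeed, either $\sigma\ge4C_2\log r$, or $r/\sigma^2$ is bounded below by a positive constant depending only on $C_2$.

Thus every node on that level has potential at least $a$. The two nodes $u,u'$ on the second level head patterns that end there and have at least $\sigma/4\ge C_1/a$ levels. Lemma D.2 gives $\alpha(u),\alpha(u')\ge6$.

Next we show that, below one of $u$ and $u'$, all leaf thresholds are within a factor 5 of each other. Otherwise there are leaves $x,y$ below $u$ with $t_y>5t_x$, and leaves $x',y'$ below $u'$ with $t_{y'}>5t_{x'}$. By symmetry assume $t_x\ge t_{x'}$. The route $u,x,o,x',u'$ gives $d_H(u,u')<4t_x$. On the other hand,
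$$d_H(u,u')>t_u>d_H(u,y)\ge d_H(x,y)-d_H(u,x)>t_y-t_x>4t_x,$$
a contradiction.

Let $S$ be the leaf set with this property, and let $t$ be its smallest threshold. Going through $o$, any two members of $S$ are within distance $10t$. If $t\le1$, then (4) gives
$$e^{2\alpha(S)}\le\frac{\sinh^2 5t}{\sinh^2(t/2)}\le\frac{\sinh^25}{\sinh^2(1/2)}<e^{12}.$$
This contradicts $\alpha(S)\ge6$, so $t>1$. ∎

## E Proof of Theorem 4.1

By (3), the closed hyperbolic balls of radius $t_v/2$ about the vertices overlap in their interiors on edges and are disjoint on non-edges. In the Poincaré model they are Euclidean balls.

**Lemma E.1.** *The intersection graph of $n$ balls in $\mathbb R^r$ has an ordered partition into cliques in which each clique has edges to at most $k=2^{O(r)}\log 2n$ earlier cliques.*

*Proof.* We represent the balls by subtrees of a few forests and then cut those forests at centroids.

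**Forests.** Let $s_i=10^i$, and choose $i_0$ so that $s_{i_0}$ is at most the smallest radius. For each $i\ge i_0$, take a maximal $s_{i-1}$-separated set $F_i\subset\mathbb R^r$. Color it greedily with $21^r$ colors so that each color class is $s_i$-separated. Extend class $c$ to a maximal $s_i$-separated set $N_i^c$.

For each color, form a forest whose level $i$ is $N_i^c$, with each node's parent a nearest point on the next level. For $p\in\mathbb R^r$, let $p_{i_0}$ be a nearest bottom node and let $p_i$ be its ancestor on level $i$. Then $\|p-p_i\|<2s_i$.

Suppose a ball $B$ has radius in $(s_{i-2},s_{i-1}]$. Pick $x\in F_i$ within $s_{i-1}$ of its center, and assign $B$ to the forest of the color of $x$. Every $p\in B$ has $\|p_{i-1}-x\|<4s_{i-1}<s_i/2$, so $p_i=x$. Hence the nodes $p_l$, for $p\in B$ and $i_0\le l\le i$, form a finite connected subtree $\Sigma(B)$.

If $\Sigma(B)$ contains a node $y$ on level $l$, then $B$ has radius above $s_l/100$ and comes within $2s_l$ of $y$. It therefore contains a point of a fixed $(s_l/100)$-net of the ball of radius $3s_l$ about $y$. So the balls whose subtrees contain $y$ split into $2^{O(r)}$ cliques, each with a common point.

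**Groups.** Mark one node in each $\Sigma(B)$. In each component of a forest, choose a node whose deletion leaves at most half of the marks in every piece. The balls whose subtrees contain this node form a *group*. Remove them and recurse on the pieces.

The recursion has depth at most $\log2n$. Thus the subtrees through any given node belong to at most $\log2n$ groups. Split each group into cliques as above, and order all cliques by decreasing largest radius.

**Counting.** Let a clique have common point $p$ and largest radius $R$. An earlier clique with an edge to it contains a ball that comes within $2R$ of $p$. If this ball has radius below $R$, the common point of the earlier clique lies within $4R$ of $p$. In either case, the earlier clique contains a ball $B'$ of radius at least $R$ that comes within $4R$ of $p$.

Choose $l$ with $s_l\le R<s_{l+1}$. Then $\Sigma(B')$ contains a level-$l$ node within $6R$ of $p$. Over all forests there are $2^{O(r)}$ such nodes, and each accounts for at most $2^{O(r)}\log2n$ cliques. ∎

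*Proof of Theorem 4.1.* Take the partition from Lemma E.1, and call two cliques adjacent if an edge joins them. We first place adjacent cliques exactly at the threshold. A small perturbation then decides the individual edges.

Let $\gamma=1/(40k)$. By random choice, there are unit vectors $e_Q$ in dimension $O(k^2\log n)$, one for each clique, whose pairwise inner products are at most $\gamma/20$ in absolute value. In order, define
$$g_Q=e_Q+\sum_{Q'}b_{QQ'}e_{Q'},\qquad 0\le b_{QQ'}\le2\gamma,$$
where $b_{QQ'}=0$ unless $Q'$ is earlier than $Q$ and adjacent to it.

Since $4\gamma^2k+(\gamma/20)(1+2\gamma k)^2\le\gamma/5$, any such coefficients satisfy
$$\big|\|g_Q\|^2-1\big|\le\gamma/5,\qquad|g_Q\cdot g_{Q'}-b_{QQ'}|\le\gamma/5\quad(Q'\text{ earlier than }Q).$$
With the earlier vectors fixed, the continuous map $b_{QQ'}\mapsto b_{QQ'}+\gamma-g_Q\cdot g_{Q'}$ sends the cube of free coefficients into itself. By Brouwer's theorem it has a fixed point. We may therefore arrange that $g_Q\cdot g_{Q'}=\gamma$ for adjacent cliques, while $g_Q\cdot g_{Q'}\le\gamma/5$ for other distinct cliques.

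Let the ball of $u$ have center $c_u$ and radius $R_u$, and put $a_u=\|c_u\|^2-R_u^2$. The number $m(u,v)=(R_u+R_v)^2-\|c_u-c_v\|^2$ is positive on edges and negative on non-edges. It equals $\zeta_u\cdot\zeta_v-\lambda_u\lambda_v$, where
$$\zeta_u=\Big(\sqrt2c_u,\ \sqrt2R_u,\ \frac{1-a_u}{\sqrt2}\Big),\qquad\lambda_u=\frac{1+a_u}{\sqrt2}.$$

Color the cliques greedily with $k+1$ colors so that adjacent cliques differ. Take vectors $f_1,\dots,f_{k+1}\in\mathbb R^k$ with pairwise inner products $-1$, and orthonormal vectors $f'_1,\dots,f'_{k+1}$. For a vertex $u$ in a clique $Q$ of color $j$, set
$$y_u=\big(g_Q,\ \varepsilon\zeta_u,\ \varepsilon\lambda_uf_j,\ \nu_uf'_j\big).$$
For small $\varepsilon>0$, we can choose $\nu_u\in[0,\sqrt{\gamma/2}]$ so that $\|y_u\|^2=1+\gamma/4$.

Within a clique, $y_u\cdot y_v>\gamma$. Between distinct non-adjacent cliques, $y_u\cdot y_v\le\gamma/5+\gamma/2+O(\varepsilon^2)<\gamma$. Between adjacent cliques, $y_u\cdot y_v=\gamma+\varepsilon^2m(u,v)$.

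All norms are equal, so one distance threshold separates edges from non-edges. The dimension is $O(k^2\log n+r)=2^{O(r)}\log^3n$. ∎

## F Proof of Theorem 4.2

**Part (a).** Let $\rho_v=|T_v|\,8^{-\operatorname{depth}(v)}$. We give each node an interval $I_v=[x_v-2\rho_v,\ x_v+2\rho_v]$. The intervals of the children of $v$ have total length at most $\rho_v/2$, so we can pack them with disjoint interiors into $[x_v,\ x_v+\rho_v/2]$.

For $u\ne v$, it follows that $|x_u-x_v|\le\rho_v/2$ if $v$ is an ancestor of $u$, and $|x_u-x_v|\ge2\rho_v$ otherwise.

Send $v$ to $(x_v,h\rho_v^2)$ in the half-plane. By (2),
$$2h^2\rho_u^2\cosh d_H(u,v)=\frac{(x_u-x_v)^2}{\rho_v^2}+h^2\,\frac{\rho_u^4+\rho_v^4}{\rho_v^2}.$$
Choose $h=2^{-\Theta(\ell+\log n)}$ so that the last term is at most 1. The right side is then at most $5/4$ for ancestors $v$ of $u$, and at least 4 for all other $v$. The two kinds of distances are separated by a constant, and the diameter is $O(\ell+\log n)$. Round as in Section 2.

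**Distances along a path.** For the lower bounds, consider a downward path $a_0,a_1,\dots$ from the root, and set $t_i=\max_{j<i}d(a_i,a_j)$. In a one-sided perfect embedding,
$$t_j<d(a_i,a_j)\le t_i\qquad(1\le j<i).\tag{16}$$

**Part (b).** Suppose the embedding uses $p$ bits. Distinct non-root nodes have distinct images, so $p=\Omega(\log n)$ in fixed dimension.

Suppose $2\le j<i$ and $\sinh(t_i/2)\le2\sinh(t_j/2)$. Form the null vectors of $a_j,\dots,a_i$ as in Section 3.2, using $t_j$ for every threshold. By (16), their pairwise products lie in $(1,4]$. The derivation of (15) then gives unit vectors in $\mathbb R^{r+1}$ with pairwise inner products at most $3/4$. Hence $i-j\le2^{O(r)}$.

So $\sinh(t_i/2)$ doubles every $2^{O(r)}$ steps. By (1), its nonzero values lie in $[2^{-p},2^{2p+1}]$. Applying this to a longest path gives $p=\Omega(\ell)$.

**Part (c).** Let $T$ consist of a root with $N=4D+1$ paths of length $m$ attached. Suppose it has a one-sided perfect embedding in $\mathbb R^D$, with the root at the origin.

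Any $D+2$ points in $\mathbb R^D$ have a nonzero affine dependence $\lambda$, and then $\sum_{i,j}\lambda_i\lambda_j\|a_i-a_j\|^2=0$. If their squared pairwise distances lie in $[1,1+\eta]$, this gives $\|\lambda\|_2^2\le\eta\|\lambda\|_1^2$, so $\eta\ge1/(D+2)$. By (16), $t_i$ therefore doubles every $O(D^2)$ steps along each path.

Moreover, $t_i/2\le\max_{j\le i}\|a_j\|\le t_i$. For a suitable $m=O(D^3)$, each path thus contains $N$ nonzero points whose norms differ pairwise by factors greater than 4.

Choose one of these points from each path so that the chosen norms differ pairwise by factors of at least 2. This can be done greedily, because each earlier choice excludes at most one candidate. Call the points $y_1,\dots,y_N$, in increasing order of norm.

For $i<j$, the point $y_j$ is closer to the root than to $y_i$. The Gram matrix $G$ of the normalized points therefore satisfies
$$G_{ij}<\frac{\|y_i\|}{2\|y_j\|}\le2^{i-j-1}.$$
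Its positive entries sum to at most $2N$, and the sum of all its entries is nonnegative. Hence $\sum G_{ij}^2\le\sum|G_{ij}|\le4N$, and
$$D\ge\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\sum G_{ij}^2}\ge\frac N4>D.$$
This is a contradiction. The tree has $O(D^4)$ nodes, which proves the bound. ∎
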